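# ERROR AND RESIDUAL GROWTH IN SCALED ABS METHODS WITH FINITELY MANY BRANCHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scaled ABS algorithm prevents the growth of every initial error and of every initial residual only if its search vectors are singular vectors of the matrix. We ask how nearly this can be achieved when the search vectors are given by at most $N$ continuous formulas, or branches. Let $\cosh\alpha$ and $\cosh\beta$ bound the growth of error and residual, in exact arithmetic, for complex matrices of order $n$ and condition number at most $\kappa$. We prove that, up to an arbitrarily small loss, the attainable pairs are exactly those with $\alpha+\beta\ge(\log\kappa)/m$. The integer $m$ is determined by the position of $N$ among the Turán numbers, and $m=\infty$ for $N>n(n-1)/2$. In particular, every conjugate direction method with at most $n^2/4$ branches attains Kantorovich's worst-case bound on some Hermitian positive definite matrix. For real matrices the upper bounds persist, and the formula is proved for small and for large $N$; it fails for $n=N=4$.

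*Key words and phrases:* Linear systems, scaled ABS methods, conjugate direction methods, Kantorovich inequality, topological complexity, Turán numbers.

## 1. Introduction

Abaffy and Spedicato (1990) enlarged the ABS class of Abaffy *et al.* (1984) by treating a scaling of the equations as a further parameter. We consider their class for the system

$$Ax=b,\qquad A\in F^{n\times n}\ \text{nonsingular},\quad n\ge2, \tag{1.1}$$

where $F$ is $\mathbb R$ or $\mathbb C$. Our $A$ is their $A^T$, the solution is $x^+$, norms are euclidean or spectral unless marked otherwise, and arithmetic is exact. Given $x_1$ and a nonsingular $H_1$, step $i=1,\dots,n$ is the following.

(A) Choose $v_i$, independent of $v_1,\dots,v_{i-1}$, and $z_i$ such that $z_i^*H_iA^*v_i\ne0$. Put $p_i=H_i^*z_i$.

(B) With $r_i=Ax_i-b$, put

$$x_{i+1}=x_i-\frac{v_i^*r_i}{v_i^*Ap_i}\,p_i. \tag{1.2}$$

(C) Choose $w_i$ such that $w_i^*H_iA^*v_i=1$, and put

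$$H_{i+1}=H_i-H_iA^*v_iw_i^*H_i. \tag{1.3}$$

Let $P,V,Z$ be the matrices with columns $p_i,v_i,z_i$. Three subclasses will concern us (see also Abaffy and Spedicato (1989)). We take them with $H_1=I$ and $w_i$ proportional to $z_i$, so that each performs a Gram-Schmidt process.

(i) The generalized symmetric algorithm: $V$ is given and $z_i=A^*v_i$. The columns of $A^*V$ are orthogonalized, and the error never grows.

(ii) The orthogonally scaled algorithm: $Z$ is given and $v_i=Ap_i$. The columns of $Z$ are made $A^*A$-conjugate, and the residual never grows.

(iii) The conjugate direction algorithm, for Hermitian positive definite $A$: $Z$ is given and $v_i=p_i$. The columns of $Z$ are made $A$-conjugate.

Abaffy and Spedicato (1990, Section 4) observed that an algorithm of both types (i) and (iii) would have eigenvectors as search vectors, and so cannot be given explicitly. This suggests a quantitative question. How closely can the advantages of the subclasses be combined by an algorithm that has only a limited number of alternatives to choose from?

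We call a map $A\mapsto P(A)$, with nonsingular values, a *method with $N$ branches* if its domain is a union of $N$ subsets on each of which the map is continuous. No regularity is required of the subsets. A program made of continuous operations and tests, with at most $N$ execution paths, defines such a method. So does any rule for selecting one of $N$ continuous algorithms.

The answer involves the Turán numbers (Turán (1941))

$$t(n,r)=\max\Big\{\sum_{a<c}n_an_c:\ n_1+\dots+n_r=n,\ n_a\ge0\ \text{integers}\Big\}. \tag{1.4}$$

Thus $t(n,1)=0$, $t(n,2)=\lfloor n^2/4\rfloor$ and $t(n,n)=t(n,\infty)=n(n-1)/2$. Define $m=m(n,N)$ by

$$t(n,m)<N\le t(n,m+1), \tag{1.5}$$

and put $m=\infty$, $1/m=0$ if $N>n(n-1)/2$. We prove that, for complex matrices with $\operatorname{cond}A\le\kappa$, error growth $\cosh\alpha$ and residual growth $\cosh\beta$ can be approached with $N$ branches if and only if

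$$\alpha+\beta\ge\frac{\log\kappa}{m}. \tag{1.6}$$

For conjugate direction methods the optimal growth, as an infimum, is

$$\tfrac12\big(\kappa^{1/(2m)}+\kappa^{-1/(2m)}\big). \tag{1.7}$$

For $n=10$, for instance, the values of $m$ are these:

| $N$ | 1–25 | 26–33 | 34–37 | 38–40 | 41 | 42 | 43 | 44 | 45 | $\ge46$ |
|---|---|---|---|---|---|---|---|---|---|---|
| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | $\infty$ |

For $m=1$, (1.7) is the classical bound of Kantorovich and Wielandt (see Bauer and Householder (1960)), which holds for all conjugate directions. Error propagation in the ABS class was studied by Broyden (1985) and Galántai (1991). Bounds independent of $\kappa$ are known for factorizations with pivoting (Higham (1990), Gu and Eisenstat (1996)), which may follow $n!$ orders, and with randomization (Demmel *et al.* (2007)). Recent work on growth in Gaussian elimination includes Shah and Urschel (2026) and, in terms of condition numbers, Zhang (2026). These results concern particular algorithms or pivoting strategies, whereas (1.6) optimizes over all methods with a given number of branches.

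Several ideas are borrowed. Counting branches by cohomology is due to Smale (1987), following Schwarz (1966). Topological obstructions to continuous diagonalization appear in Grove and Pedersen (1984). For a single subspace dimension, the lists of Theorem 4.1 are lossless rank condensers, for which explicit constructions are known (see Forbes and Guruswami (2014)). The use of a triangular factorization to analyse subspace iteration is classical (Parlett and Poole (1973)). To our knowledge, the law (1.6) and the role of the Turán numbers are new.

## 2. Growth of the error and of the residual

For $1\le i<n$ and a nonsingular $X$ put

$$K_i=\operatorname{diag}(I_i,-I_{n-i}),\qquad \Pi_i(X)=\tfrac12X(I+K_i)X^{-1}, \tag{2.1}$$

$$g(X)=\max_i\|\Pi_i(X)\|,\qquad \omega(X)=\max_i\log\|XK_iX^{-1}\|. \tag{2.2}$$

THEOREM 2.1. *Every scaled ABS algorithm satisfies*

$$x_{i+1}-x^+=(I-\Pi_i(P))(x_1-x^+),\qquad r_{i+1}=(I-\Pi_i(AP))r_1. \tag{2.3}$$

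*Conversely, every nonsingular $P$ is generated by some algorithm of the class.*

PROOF. By induction on (1.3), $H_{i+1}A^*v_j=0$ for $j\le i$. Hence $V^*AP$ is lower triangular, with nonzero diagonal by (A). Then (1.2) gives $v_j^*r_{i+1}=0$ for $j\le i$, so that $x_{i+1}-x^+$ lies in the span of $p_{i+1},\dots,p_n$. Since $x_{i+1}-x_1$ lies in the span of $p_1,\dots,p_i$, the first relation follows. Multiplication by $A$ gives the second.

For the converse take $H_1=I$, $V=(AP)^{-*}$ and $z_i=w_i=p_i$. The vectors $y_i=A^*v_i$ satisfy $y_i^*p_j=\delta_{ij}$. By induction $H_i=I-\sum_{j<i}y_jp_j^*$, the conditions in (A) and (C) hold, and $H_i^*z_i=p_i$. ∎

The next facts are well known; for the first see Szyld (2006).

THEOREM 2.2. (a) *$\|\Pi_i(X)\|=\|I-\Pi_i(X)\|=\cosh\log\|XK_iX^{-1}\|$. In particular $g=\cosh\omega$.*

(b) *$\omega(X)$ is unchanged if $X$ is multiplied on the left by a unitary matrix or on the right by a nonsingular diagonal matrix, or is replaced by $X^{-*}$.*

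(c) *$\omega(Y)=0$ if and only if $Y$ has orthogonal columns. In that case $\omega(BY)\le\log\operatorname{cond}B$ for every nonsingular $B$.*

PROOF. A projector $\Pi$ is unitarily similar to a direct sum of blocks $0$, $1$ and $\begin{pmatrix}1&\sinh\tau\\0&0\end{pmatrix}$ with $\tau>0$. On such a $2\times2$ block, $\Pi$, $I-\Pi$ and $2\Pi-I$ have norms $\cosh\tau$, $\cosh\tau$ and $e^\tau$. This proves (a). Part (b) follows from (2.2). Finally, $\omega(Y)=0$ means that all $\Pi_i(Y)$ are orthogonal projectors, and then the matrices $YK_iY^{-1}$ are unitary. This proves (c). ∎

We therefore call $g(P)$ the *error growth* and $g(AP)$ the *residual growth*. Both equal one exactly when the $p_i$ are orthogonal right singular vectors of $A$. If $\operatorname{cond}A\le\kappa$, Theorem 2.2 gives

$$\begin{aligned}
&\omega(P)=0,\quad \omega(AP)\le\log\kappa&&\text{in subclass (i)},\\
&\omega(AP)=0,\quad \omega(P)\le\log\kappa&&\text{in subclass (ii)},\\
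&\omega(P)=\omega(AP)\le\tfrac12\log\kappa&&\text{in subclass (iii)}.
\end{aligned}\tag{2.4}$$

In the last case we used that $P^*AP$ is diagonal, so that $A^{1/2}P$ has orthogonal columns and $AP$ is a column scaling of $P^{-*}$.

*Remark 1.* For $x_1=0$ we have $x_{i+1}=\Pi_i(P)x^+$, so $g(P)$ is also the largest possible ratio $\|x_{i+1}\|/\|x^+\|$. It measures the failure of the approach from below that Abaffy and Spedicato (1990, Theorem 2.5) proved for subclass (i).

*Remark 2.* If the parameters depend also on $b$ and $x_1$, we hold these fixed. The growth is then taken over all initial errors, with the search vectors frozen. Our results thus do not conflict with the monotone error of the Hestenes-Stiefel method for the one right-hand side from which its directions are built.

## 3. A lower bound for methods with $N$ branches

We first turn small growth into the nonvanishing of certain minors. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $A$.

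THEOREM 3.1. *Let $\alpha=\omega(P)$ and $\beta=\omega(AP)$, and suppose that $\alpha+\beta<\log(\sigma_k/\sigma_{k+1})$ for some $k$. Put*

$$\mu=c\,\sigma_k\sigma_{k+1},\qquad c=\cosh\beta/\cosh\alpha. \tag{3.1}$$

*Then $\sigma_{k+1}^2<\mu<\sigma_k^2$, and all leading principal minors of $P^*(A^*A-\mu I)P$ are nonzero.*

PROOF. Since $e^{-\alpha}\le c\le e^\beta$, the number $\mu$ lies in the stated interval. This also settles the minor of order $n$.

Fix $i<n$ and put $G=P^*P$, $W=P^*A^*AP$. The bound $\|PK_iP^{-1}\|\le e^\alpha$ says that $K_iGK_i\le e^{2\alpha}G$ in the order of Hermitian matrices. Multiplying on both sides by $K_i$ gives $K_iGK_i\ge e^{-2\alpha}G$. Hence $G'=(G+K_iGK_i)/2$ satisfies

$$e^{-\alpha}\cosh\alpha\;G\le G'\le e^{\alpha}\cosh\alpha\;G. \tag{3.2}$$

The same holds for $W'=(W+K_iWK_i)/2$ with $\beta$ in place of $\alpha$. Therefore, for $x\neq0$,

$$ce^{-\alpha-\beta}\,\frac{x^*Wx}{x^*Gx}\le\frac{x^*W'x}{x^*G'x}\le ce^{\alpha+\beta}\,\frac{x^*Wx}{x^*Gx}. \tag{3.3}$$

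The eigenvalues of the pencil $(W,G)$ are the $\sigma_j^2$. By the minimax principle, the $k$ largest eigenvalues of $(W',G')$ are at least $ce^{-\alpha-\beta}\sigma_k^2>\mu$, and the others are at most $ce^{\alpha+\beta}\sigma_{k+1}^2<\mu$. So $W'-\mu G'$ is nonsingular. This matrix is block diagonal, and its first block is the leading submatrix of order $i$ of $W-\mu G$. ∎

Let $\rho>1$, and let $n_1,\dots,n_{l+1}$ be positive integers with sum $n$. Denote by $\mathcal F$ the set of Hermitian matrices over $F$ with eigenvalues $\rho^l,\rho^{l-1},\dots,1$ of multiplicities $n_1,\dots,n_{l+1}$. For $1\le a\le l$, the dominant invariant subspaces of dimension $k_a=n_1+\dots+n_a$ form a vector bundle $\xi_a$ over $\mathcal F$. These subspaces identify $\mathcal F$ with a flag manifold, whose dimension over $F$ is $\sum_{a<c}n_an_c$.

THEOREM 3.2. *Let $u_1,\dots,u_N$ be linear combinations of characteristic classes of positive degree of the $\xi_a$, with $u_1\cdots u_N\neq0$. Then for every method with $N$ branches on $\mathcal F$ there is an $A\in\mathcal F$ such that*

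$$\omega(P(A))+\omega(AP(A))\ge\log\rho. \tag{3.4}$$

PROOF. Suppose that (3.4) fails throughout $\mathcal F$. Let $D$ be one of the $N$ subsets on which $P$ is continuous. Fix $a$, put $k=k_a$, and let $E(A)$ be the orthogonal projector onto the fibre of $\xi_a$.

The number $\mu$ in (3.1) is a continuous function on $D$. By Theorem 3.1 there is a factorization

$$P^*(A^2-\mu I)P=L\Delta L^*, \tag{3.5}$$

with $L$ unit lower triangular and $\Delta$ real, diagonal and nonsingular. Both factors are continuous on $D$. By the law of inertia exactly $k$ diagonal entries of $\Delta$ are positive, and their positions are locally constant on $D$. The corresponding columns of $PL^{-*}$, in their natural order, form an $n\times k$ matrix $S(A)$, continuous on $D$. The form $A^2-\mu I$ is positive definite on the range of $S(A)$ and negative definite on the kernel of $E(A)$. Hence $E(A)S(A)$ has rank $k$.

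We now pass from $D$ to an open set. For each $A\in D$ choose an open ball $C_A$ of $n\times k$ matrices centred at $S(A)$, and a radius $d_A>0$, such that:

(a) $E(A')C$ has rank $k$ whenever $C\in C_A$, $A'\in\mathcal F$ and $\|A'-A\|<d_A$;

(b) $S(A')\in C_A$ whenever $A'\in D$ and $\|A'-A\|<2d_A$.

Let $O$ be the union of the open balls in $\mathcal F$ with centres $A\in D$ and radii $d_A$. Take a locally finite partition of unity $(\psi_A)$ on $O$ subordinate to these balls, and put $\tilde S(A')=\sum_A\psi_A(A')S(A)$. Given $A'\in O$, let $A_0$ have the largest radius among the finitely many $A$ with $\psi_A(A')>0$. All these $A$ lie within $2d_{A_0}$ of $A_0$. By (b) and convexity $\tilde S(A')\in C_{A_0}$, and by (a) the matrix $E(A')\tilde S(A')$ has rank $k$. Its columns trivialize $\xi_a$ over $O$.

Intersecting over $a$, we obtain an open neighbourhood of $D$ on which all the $\xi_a$ are trivial. Thus $\mathcal F$ is covered by open sets $O_1,\dots,O_N$ such that $u_j$ vanishes on $O_j$. Each $u_j$ then comes from $H^*(\mathcal F,O_j)$, and the product comes from $H^*(\mathcal F,\bigcup_jO_j)=0$ (Hatcher (2002), Section 3.2). This is a contradiction. ∎

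THEOREM 3.3. *Let $F=\mathbb C$, $\kappa>1$ and $m=m(n,N)$. For every method with $N$ branches on the Hermitian positive definite matrices of condition number $\kappa$, there is such a matrix $A$ with*

$$\omega(P(A))+\omega(AP(A))\ge(\log\kappa)/m. \tag{3.6}$$

PROOF. We may assume that $m$ is finite, so that $m<n$. Take $l=m$, $\rho=\kappa^{1/m}$ and multiplicities as nearly equal as possible. Then $\mathcal F$ has complex dimension $d=t(n,m+1)\ge N$. The class $u=-\sum_ac_1(\xi_a)$ is the hyperplane class of the Plücker-Segre embedding of $\mathcal F$ in a projective space. Hence $u^d\ne0$, and so $u^N\ne0$. Apply Theorem 3.2 with all $u_j=u$. ∎

## 4. Generating nearly optimal search vectors

By a *grouping* we mean a partition of $\{1,\dots,n\}$ into consecutive groups; block matrices refer to it. A list of nonsingular matrices $Z_1,\dots,Z_N$ over $F$ is called *$m$-universal* if, for every unitary $U$ over $F$ and every grouping with at most $m$ groups, some $j$ admits a factorization

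$$U^*Z_j=LR_0. \tag{4.1}$$

Here $L$ is block lower triangular with identity diagonal blocks, and $R_0$ is nonsingular and block upper triangular. Equivalently, the leading minors of $U^*Z_j$ that end at the end of a group are nonzero. The value $m=\infty$ is allowed.

THEOREM 4.1. *If $N>t(n,m)$, almost every list of $N$ real matrices is $m$-universal, over both fields. For every $m$-universal list there is an $\eta$ such that $j$ in* (4.1) *can always be chosen with $\|L-I\|_F\le\eta$.*

PROOF. Fix a grouping with at most $m$ groups. The vanishing of the minors in question depends on $U$ only through the flag spanned by the leading groups of rows of $U^*$. These flags form a complex projective variety of dimension at most $t(n,m)$. For each flag, the matrices $Z$ for which one of the minors vanishes form a hypersurface in $\mathbb C^{n\times n}$. So the pairs consisting of a flag and a list whose members all fail for that flag form an algebraic set of dimension at most

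$$t(n,m)+N(n^2-1)<Nn^2 .$$

Its projection to the space of lists lies in the zero set of a nonzero polynomial. That zero set meets the real lists in a set of measure zero, and there are finitely many groupings. This proves the first claim.

If (4.1) holds at $U$, it holds with the same $j$ near $U$, and $L$ varies continuously. The second claim follows from the compactness of the unitary group. ∎

The next theorem shows that, once (4.1) holds, the gaps between groups contribute nothing to the growth beyond a bounded term.

THEOREM 4.2. *There is a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$, depending only on $n$ and tending to zero at zero, with the following property. Let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ be positive and nonincreasing. Suppose that $\sigma_j/\sigma_k\le\rho$ for $j,k$ in the same group, and that $\sigma_k/\sigma_j\le\gamma\le1$ when $k$ is in a later group than $j$. Let $L,R_0$ be as in* (4.1), *and let $Y$ be obtained by orthogonalizing the columns of $\Sigma^qLR_0$ in order. Then, for $|\tau|\le q$,*

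$$\omega(\Sigma^\tau Y)\le|\tau|\log\rho+\varphi\big(\gamma^{\,q-|\tau|}\|L-I\|_F\big). \tag{4.2}$$

PROOF. Fix $i$, and let $Q$ be the orthogonal projector onto the span of the first $i$ columns of $Y$. We must estimate the norm of $\Sigma^\tau(2Q-I)\Sigma^{-\tau}$. Taking the adjoint changes the sign of $\tau$. So it is enough to estimate $\Sigma^{-\tau}(2Q-I)\Sigma^{\tau}$ for $0\le\tau\le q$.

Put $L_s=\Sigma^sL\Sigma^{-s}$ and $\zeta=\gamma^{q-\tau}\|L-I\|_F$. For $s\ge0$ the entries of $L$ below the diagonal blocks are multiplied by at most $\gamma^s$. Hence

$$\|L_q-I\|_F\le\zeta,\qquad\|L_{q-\tau}-I\|_F\le\zeta. \tag{4.3}$$

Write $L_q^*L_q=R^*DR$, where $R$ is block upper triangular with identity diagonal blocks and $D$ is block diagonal and positive definite. Put $X=L_qR^{-1}$. Then $XD^{-1/2}$ is unitary, and

$$\Sigma^qLR_0=(XD^{-1/2})(D^{1/2}R\,\Sigma^qR_0). \tag{4.4}$$

The last factor is nonsingular and block upper triangular. Its first $i$ columns therefore span the coordinate spaces of some initial groups, together with a subspace of the coordinate space of the next group. The orthogonal projector $Q_0$ onto this span is block diagonal. Thus

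$$2Q-I=XJX^{-1},\qquad J=D^{-1/2}(2Q_0-I)D^{1/2}. \tag{4.5}$$

As $J$ is block diagonal, $\|\Sigma^{-\tau}J\Sigma^\tau\|\le\rho^\tau(\operatorname{cond}D)^{1/2}$. Moreover,

$$\Sigma^{-\tau}X\Sigma^\tau=L_{q-\tau}\tilde R^{-1},\qquad\tilde R=\Sigma^{-\tau}R\Sigma^\tau .$$

The matrix $\tilde R$ arises from $R$ by multiplying the entries above the diagonal blocks by numbers at most one, so $\|\tilde R-I\|_F\le\|R-I\|_F$. We obtain

$$\|\Sigma^{-\tau}(2Q-I)\Sigma^\tau\|\le\rho^\tau(\operatorname{cond}D)^{1/2}\operatorname{cond}L_{q-\tau}\operatorname{cond}\tilde R. \tag{4.6}$$

Block triangular matrices with identity diagonal blocks, within a given distance of $I$, form a compact set of nonsingular matrices. The factors $R$ and $D$ depend continuously on $L_q$, and equal $I$ when $L_q=I$. By (4.3), the product of the last three factors in (4.6) is therefore at most $e^{\varphi(\zeta)}$ for a function $\varphi$ as stated. Since there are finitely many groupings, one function serves for all. ∎

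Let $0\le\theta\le1$, $\theta_0=\max(\theta,1-\theta)$, $q\ge\theta_0$ and $T=(A^*A)^{1/2}$. Define $P_j(A)$ by applying the Gram-Schmidt process to the columns of $T^{q-\theta}Z_j$ in the inner product $x^*T^{2\theta}y$. Each $P_j$ is continuous on the set of all nonsingular matrices.

THEOREM 4.3. *Let $Z_1,\dots,Z_N$ be $m$-universal over $F$. There is a constant $C$, depending only on the list, such that for every nonsingular $A$ over $F$, with $\kappa=\operatorname{cond}A$, some $j$ satisfies*

$$\omega(P_j)\le\theta\,\frac{\log\kappa}{m}+C,\qquad\omega(AP_j)\le(1-\theta)\frac{\log\kappa}{m}+C. \tag{4.7}$$

*For every $\varepsilon>0$, the constant $C$ may be replaced by $\varepsilon$ once $q$ exceeds a bound depending only on $\varepsilon$ and the list.*

PROOF. Let $A=U_1\Sigma U^*$ be a singular value decomposition, and fix $\delta\ge0$. Group the singular values as follows. Start a group with the largest unused value $\sigma$, and include all unused values that are at least $\sigma\kappa^{-1/m}$. Then go on including the next value as long as the ratio of its predecessor to it is less than $1+\delta$.

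The first members of successive groups have ratio greater than $\kappa^{1/m}$, so there are at most $m$ groups. The hypotheses of Theorem 4.2 hold with

$$\rho=\kappa^{1/m}(1+\delta)^n,\qquad\gamma=(1+\delta)^{-1}. \tag{4.8}$$

By Theorem 4.1 choose $j$ such that $U^*Z_j=LR_0$ with $\|L-I\|_F\le\eta$. The matrix $Y=U^*T^\theta P_j$ is an orthogonalization of $\Sigma^qU^*Z_j$, and

$$P_j=U\Sigma^{-\theta}Y,\qquad AP_j=U_1\Sigma^{1-\theta}Y. \tag{4.9}$$

Theorem 4.2, with $\tau=-\theta$ and $\tau=1-\theta$, gives (4.7) with $C$ replaced by

$$n\delta+\varphi\big(\eta(1+\delta)^{\theta_0-q}\big). \tag{4.10}$$

For $\delta=0$ this is $\varphi(\eta)$. For $\delta=\varepsilon/(2n)$ it is at most $\varepsilon$ when $q$ is large. ∎

Given $F,n,N,\kappa$, call a pair $\alpha,\beta\ge0$ *attainable* if for every $\varepsilon>0$ some method with $N$ branches satisfies $\omega(P)\le\alpha+\varepsilon$ and $\omega(AP)\le\beta+\varepsilon$ whenever $\operatorname{cond}A\le\kappa$. We can now prove the main result.

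THEOREM 4.4. *Let $F=\mathbb C$, $\kappa>1$ and $m=m(n,N)$. A pair $(\alpha,\beta)$ is attainable if and only if $\alpha+\beta\ge(\log\kappa)/m$.*

PROOF. Necessity follows from Theorem 3.3. For sufficiency choose $\theta$ with $\theta(\log\kappa)/m\le\alpha$ and $(1-\theta)(\log\kappa)/m\le\beta$. Since $N>t(n,m)$, Theorem 4.1 supplies an $m$-universal list. Take $q$ large, and put $P(A)=P_j(A)$ for the first $j$ that satisfies (4.7) with $\varepsilon$ in place of $C$. This is a method with $N$ branches, and by Theorem 2.1 it belongs to the scaled ABS class. ∎

In the three classical subclasses no fractional powers are needed. For an integer $s\ge0$ consider the choices

$$V=(AA^*)^sZ_j\ \text{ in (i)},\qquad Z=(A^*A)^sZ_j\ \text{ in (ii)},\qquad Z=A^sZ_j\ \text{ in (iii)}. \tag{4.11}$$

THEOREM 4.5. *Let $F=\mathbb C$, $\kappa>1$ and $m=m(n,N)$. Over the methods with $N$ branches in each subclass, the infimum of the worst-case growth for $\operatorname{cond}A\le\kappa$ is*

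(a) *$\tfrac12(\kappa^{1/m}+\kappa^{-1/m})$ for the residual in subclass* (i) *and for the error in subclass* (ii);

(b) *$\tfrac12(\kappa^{1/(2m)}+\kappa^{-1/(2m)})$ for both error and residual in subclass* (iii), *where $A$ is Hermitian positive definite.*

*For any $m$-universal list, the best of the $N$ choices* (4.11) *approaches these values as $s\to\infty$. For $s=0$ it is within a factor depending only on the list.*

PROOF. The lower bounds follow from Theorem 3.3, (2.4) and $g=\cosh\omega$. For the upper bounds, the choice (4.11) in (ii) is the case $\theta=1$, $q=2s+1$ of Theorem 4.3. The choice in (iii) is the case $\theta=\tfrac12$, $q=s+\tfrac12$. In (i) we have $A^*V=U\Sigma^{2s+1}U_1^*Z_j$, so the proof of Theorem 4.3 applies with $\theta=0$, $q=2s+1$ and with $U_1^*Z_j$ in place of $U^*Z_j$. The last claim follows from $\cosh(x+C)\le e^C\cosh x$. ∎

*Remark 3.* Let $F=\mathbb C$ and $N\le\lfloor n^2/4\rfloor$. By (2.4) and the proof of Theorem 3.3, every conjugate direction method with $N$ branches has growth exactly $(\kappa+1)/(2\sqrt\kappa)$ at some matrix of condition number $\kappa$ with two distinct eigenvalues. In this range all methods have the same worst case, however elaborate their formulas.

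## 5. Real systems

Over the real field the flag manifolds have less cohomology, and our results are less complete.

THEOREM 5.1. *Let $F=\mathbb R$ and $\kappa>1$. Every pair with $\alpha+\beta\ge(\log\kappa)/m(n,N)$ is attainable, and the upper bounds of Theorem 4.5 hold. Conversely, let $1\le l<n$, and suppose that either*

$$N\le ln-l(l+1)/2, \tag{5.1}$$

*or*

$$l+1\le\lfloor n/2\rfloor\quad\text{and}\quad N\le t(\lfloor n/2\rfloor,l+1). \tag{5.2}$$

*Then every method with $N$ branches has $\omega(P)+\omega(AP)\ge(\log\kappa)/l$ at some symmetric positive definite $A$ of condition number $\kappa$. In particular, Theorems 4.4 and 4.5 hold over $\mathbb R$ when*

$$N\le\max\big(n-1,\lfloor\lfloor n/2\rfloor^2/4\rfloor\big)\qquad\text{or}\qquad N\ge n(n-1)/2-1. \tag{5.3}$$

PROOF. The upper bounds used only Theorems 4.1–4.3, which hold over $\mathbb R$. For the lower bounds we apply Theorem 3.2 with $\rho=\kappa^{1/l}$.

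Under (5.1) take multiplicities $1,\dots,1,n-l$. Then $\mathcal F$ is an iterated projective bundle with fibres $\mathbb{RP}^{n-1},\dots,\mathbb{RP}^{n-l}$. Let $y_a$ be the first Stiefel-Whitney class of the $a$-th eigenline. It is the sum of the first Stiefel-Whitney classes of $\xi_a$ and $\xi_{a-1}$, where $\xi_0=0$. By the Leray-Hirsch theorem, $y_1^{n-1}y_2^{n-2}\cdots y_l^{n-l}\ne0$ modulo 2. This product has $ln-l(l+1)/2\ge N$ factors.

Under (5.2) let first $n=2h$. Take multiplicities $2h_1,\dots,2h_{l+1}$, with the $h_a$ as nearly equal as possible. The rational cohomology ring of $\mathcal F$ is generated by the Pontryagin classes of the eigenspace bundles, subject only to the relation that the product of their total classes is one (Borel (1953); He (2016), Section 5.3). It is thus isomorphic to the ring of the complex flag manifold with multiplicities $h_a$, Pontryagin classes corresponding to Chern classes. As in Theorem 3.3, the sum of the first Pontryagin classes of the $\xi_a$ has nonzero power of exponent $t(h,l+1)\ge N$. For $n=2h+1$, increase the last multiplicity by one. The same power is nonzero, because it is nonzero on the submanifold of matrices $\operatorname{diag}(A',1)$.

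The first range in (5.3) is the case $l=m=1$. For $N=n(n-1)/2-1$ and $N=n(n-1)/2$ we have $m=n-2$ and $m=n-1$ respectively, and (5.1) holds with $l=m$. For larger $N$ no lower bound is needed. ∎

The only case with $n\le4$ not covered by (5.3) is $n=N=4$. There $m=1$, and the two fields give different answers.

THEOREM 5.2. *For $F=\mathbb R$, $\kappa>1$ and $n=N=4$, a pair is attainable if and only if $\alpha+\beta\ge\tfrac12\log\kappa$.*

PROOF. Necessity is (5.1) with $l=2$. By Theorem 4.3 it remains to find a 2-universal list of four real matrices. This means that, for $k=1,2,3$, every subspace of dimension $4-k$ is complementary to the span of the first $k$ columns of some $Z_j$.

Identify $\mathbb R^4$ with $\mathbb C^2$ and write $\mathrm i=\sqrt{-1}$. Let the first two columns of $Z_1,\dots,Z_4$ span the real planes

$$\{(u,0)\},\quad\{(0,u)\},\quad\{(u,u)\},\quad\{(u,\mathrm iu)\},\qquad u\in\mathbb C .$$

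A real plane meeting the first two nontrivially is spanned by some $(u,0)$ and $(0,u')$. It meets the third only if $u'/u$ is real, and the fourth only if $u'/u$ is imaginary. This settles $k=2$.

Take $(1,0),(0,1),(\mathrm i,\mathrm i),(1,\mathrm i)$ as first columns. Choose the third columns so that the spans of the first three have normals $(0,1),(1,0),(\mathrm i,-\mathrm i),(1,-\mathrm i)$; each of these is orthogonal to the corresponding plane. Both quadruples are bases of $\mathbb R^4$, which settles $k=1$ and $k=3$. The last columns are arbitrary, subject to nonsingularity. ∎

## 6. Relations with pivoting

In the unscaled ABS class one may still reorder the equations, which amounts to taking a permutation matrix for $V$. Subclass (i) then becomes the algorithm of Huang (1975) with pivoting. We show that this requires far more alternatives than general scaling.

THEOREM 6.1. *Let $n_1,\dots,n_{l+1}$ be positive integers with sum $n$, where $l\ge1$, and let $\kappa>\sqrt{n+1}$. For every list of fewer than $n!/(n_1!\cdots n_{l+1}!)$ permutation matrices there is a real $A$ with $\operatorname{cond}A\le\kappa$ such that the generalized symmetric algorithm satisfies*

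$$g(AP)\ge\frac1n\Big(\frac{\kappa}{\sqrt{n+1}}\Big)^{1/l} \tag{6.1}$$

*for every $V$ in the list.*

PROOF. Cutting an ordering of the equations into pieces of lengths $n_1,\dots,n_{l+1}$ gives an ordered partition of $\{1,\dots,n\}$. By hypothesis some such partition $(J_1,\dots,J_{l+1})$ does not arise from the list. Put $\rho=(\kappa/\sqrt{n+1})^{1/l}$, and let $D$ be diagonal with entry $\rho^{l+1-a}$ on $J_a$. With $e=(1,\dots,1)^T$, let $A=D(I+ee^T)^{1/2}$. Then $\operatorname{cond}A\le\kappa$.

For $V$ in the list, let $d_1,\dots,d_n$ be the diagonal of $\tilde D=V^TDV$. This sequence is not nonincreasing, so $d_{i+1}\ge\rho d_i$ for some $i$. Normalize the columns of $P$, so that $P$ is orthogonal. Then $L=V^TAP$ is lower triangular and $LL^T=\tilde D(I+ee^T)\tilde D$. Up to column signs, $L$ is $\tilde D$ times the Cholesky factor of $I+ee^T$.

After $i-1$ elimination steps, the Schur complement of $I+ee^T$ is $I+ee^T/i$, of order $n-i+1$. Hence the entry $(i+1,i)$ of $\Pi_i(L)$ is

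$$\frac{L_{i+1,i}}{L_{ii}}=\frac{d_{i+1}}{d_i}\cdot\frac1{i+1}\ge\frac\rho n .$$

Since $g(AP)=g(L)$, the result follows. ∎

*Remark 4.* Fix $n$ and let $\kappa\to\infty$ in subclass (i). Residual growth $o(\kappa)$ requires at least $\binom{n}{\lfloor n/2\rfloor}$ orderings, while $\lfloor n^2/4\rfloor+1$ fixed scalings give $O(\sqrt\kappa)$. Bounded growth requires all $n!$ orderings, while $n(n-1)/2+1$ fixed scalings suffice. By Theorems 3.3 and 5.1, the latter number cannot be lowered over either field.

## 7. Final remarks and conclusions

For complex systems we have determined how far error growth and residual growth can be reduced together in the scaled ABS class with $N$ branches. The optimum is constant between consecutive Turán numbers. These numbers are the largest dimensions of flag manifolds with a given number of steps. That dimension enters the lower bound as the length of a nonzero product in cohomology, and the upper bound as the number of generic parameter matrices that can fail at the same time.

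Some questions remain. For real systems with $n\ge5$ we have only bounds outside the ranges (5.3), and Theorem 5.2 shows that the complex formula cannot simply be carried over. The constant $C$ and the power $q$ in Theorem 4.3 come from a compactness argument, and we have not estimated their dependence on $n$. Finally, our methods may examine all $N$ candidates before selecting one. It would be useful to know whether explicit universal lists exist with moderate constants and an inexpensive rule of selection.

## REFERENCES

Abaffy, J. and Spedicato, E. (1989). *ABS Projection Algorithms: Mathematical Techniques for Linear and Nonlinear Equations*, Ellis Horwood.

Abaffy, J. and Spedicato, E. (1990). A class of scaled direct methods for linear systems, *Ann. Inst. Statist. Math.*, **42**, 187–201.

Abaffy, J., Broyden, C. G. and Spedicato, E. (1984). A class of direct methods for linear systems, *Numer. Math.*, **45**, 361–376.

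Bauer, F. L. and Householder, A. S. (1960). Some inequalities involving the euclidean condition of a matrix, *Numer. Math.*, **2**, 308–311.

Borel, A. (1953). Sur la cohomologie des espaces fibrés principaux et des espaces homogènes de groupes de Lie compacts, *Ann. of Math.*, **57**, 115–207.

Broyden, C. G. (1985). On the numerical stability of Huang's and related methods, *J. Optim. Theory Appl.*, **47**, 401–412.

Demmel, J., Dumitriu, I. and Holtz, O. (2007). Fast linear algebra is stable, *Numer. Math.*, **108**, 59–91.

Forbes, M. A. and Guruswami, V. (2014). Dimension expanders via rank condensers, arXiv:1411.7455.

Galántai, A. (1991). Analysis of error propagation in the ABS class for linear systems, *Ann. Inst. Statist. Math.*, **43**, 597–603.

Grove, K. and Pedersen, G. K. (1984). Diagonalizing matrices over $C(X)$, *J. Funct. Anal.*, **59**, 65–89.

Gu, M. and Eisenstat, S. C. (1996). Efficient algorithms for computing a strong rank-revealing QR factorization, *SIAM J. Sci. Comput.*, **17**, 848–869.

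Hatcher, A. (2002). *Algebraic Topology*, Cambridge University Press.

He, C. (2016). Equivariant cohomology rings of the real flag manifolds, arXiv:1610.07968.

Higham, N. J. (1990). Analysis of the Cholesky decomposition of a semi-definite matrix, *Reliable Numerical Computation* (eds. M. G. Cox and S. Hammarling), 161–185, Oxford University Press.

Huang, H. Y. (1975). A direct method for the general solution of a system of linear equations, *J. Optim. Theory Appl.*, **16**, 429–445.

Parlett, B. N. and Poole, W. G. (1973). A geometric theory for the QR, LU and power iterations, *SIAM J. Numer. Anal.*, **10**, 389–412.

Schwarz, A. S. (1966). The genus of a fiber space, *Amer. Math. Soc. Transl. Ser. 2*, **55**, 49–140.

Shah, R. and Urschel, J. (2026). Entry growth in Gaussian elimination, arXiv:2608.19189.

Smale, S. (1987). On the topology of algorithms, I, *J. Complexity*, **3**, 81–89.

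Szyld, D. B. (2006). The many proofs of an identity on the norm of oblique projections, *Numer. Algorithms*, **42**, 309–323.

Turán, P. (1941). On an extremal problem in graph theory (in Hungarian), *Mat. Fiz. Lapok*, **48**, 436–452.

Zhang, T. (2026). Sharp condition-number bounds for growth factors of Higham matrices in Gaussian elimination, arXiv:2604.23024.
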